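# Passage of temperature-dependent growth profiles through their peak and the time of hatching of post-feeding larvae

Claude

*Autonomous unpublished manuscript*

**Abstract.** Blow fly larvae lengthen while they feed and shrink afterwards. Pigoli et al. (2017) date them with a differential equation that transfers growth curves measured at constant temperatures to a varying temperature. We ask whether this equation can carry a larva through its maximum length. When the maximum length keeps varying along a smooth temperature profile, we show that, for an open dense set of hatching times, the solution either ends at the peak or merges there with the solutions for other hatching times. When the maximum length does not depend on temperature, the hatching time is identified, but smoothing bias brings the dependence back. We find a sharp threshold for the time step, of the order of the squared bandwidth, below which the reconstructed larva on a cooling body never stops feeding. The estimator is then inconsistent, although all the assumptions of its consistency theorem hold. We give a modified estimator that is consistent however fine the time grid.

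## 1 Introduction

The age of the oldest fly larvae found on a body gives a lower bound for the time since death (Amendt et al., 2007). Age can be inferred from length by comparison with larvae reared in incubators (Donovan et al., 2006). Two things complicate the comparison. Incubators are kept at constant temperatures, whereas crime scenes are not. Moreover, length is not monotone in age: it rises to a peak during the feeding phase and falls during the post-feeding phase.

The Accumulated Degree Hours (ADH) model assumes that temperature only changes the speed at which one fixed curve is travelled. Pigoli et al. (2017) allow the shape of the curve to change too. In their differential equation model (DEM), a larva grows at each instant as fast as an incubator larva of the same length and phase kept at the current temperature. They estimate the curves by smoothing and registration, solve the equation on a time grid, and state a rate of convergence for the resulting hatching time. Their first criminal case concerns post-feeding larvae, so their solution has to pass through the peak. Their assumptions allow the height of the peak to depend on temperature, as body size commonly does in ectotherms (Atkinson, 1994).

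The same transfer rule is used in reliability (Sedyakin, 1966; Nelson, 1980) and in food microbiology (Peleg and Penchina, 2000). In those works it is applied to survival curves, which have no peak. Statistical theory for integral curves of an estimated vector field (Koltchinskii et al., 2007) requires a smooth field, whereas the DEM has a square-root singularity at the peak. The closest mathematical work concerns folds of implicit differential equations. Their generic singular points are folded saddles, nodes and foci (Davydov, 1985). These points govern canard solutions (Szmolyan and Wechselberger, 2001) and the response of some systems to a drifting parameter (Wieczorek et al., 2011). To our knowledge, this theory has not been connected with growth curves or their estimation.

In this paper we determine when the DEM can date a post-feeding larva. Theorem 1 describes the solutions near the peak. It is the classical picture of a fold, computed for this model, and the main results are the four theorems that follow. Theorem 2 shows, with no genericity assumption, that a varying peak length leaves only a nowhere dense set of hatching times that can be recovered. Theorem 3 shows that the damage does not vanish as the variation tends to zero. Theorem 4 shows that the estimator of Pigoli et al. (2017) can fail even when the true peak length is constant, and gives the critical time step. Theorem 5 repairs the estimator in that case.

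## 2 Model and methods

### 2.1 The growth process at its peak

*Growth at constant temperature.* Let $L_T(u)$ be the mean length at age $u\in[0,t_{pup}(T)]$ and constant temperature $T$, where $t_{pup}(T)$ is the pupariation time. The curve starts at $\ell_0$, rises to its maximum $M(T)$ at age $p(T)$, and then falls. Its curvature at the peak is $\kappa(T)=-L_T''(p(T))>0$. Given the temperature profile $T(t)$ between an earliest time $t_a$ and the collection time $t^*$, we write
$$m(t)=M(T(t)),\qquad \kappa_t=\kappa(T(t)).$$

*Differential equation model.* A solution of the DEM is a continuously differentiable length $x(t)$, together with a continuous equivalent age $u(t)$, such that
$$x(t)=L_{T(t)}(u(t)),\qquad x'(t)=L'_{T(t)}(u(t)).\tag{1}$$
It is convenient to replace the age by the *stage*
$$v_T(u)=\operatorname{sgn}\{u-p(T)\}\sqrt{2\{M(T)-L_T(u)\}},$$
which is negative in the feeding phase and positive afterwards. The function $a(T,v)=v_T'\circ v_T^{-1}(v)$ is $C^1$, lies between two positive constants $\underline a$ and $\overline a$, and satisfies $a(T,0)=\sqrt{\kappa(T)}$ (Appendix B.1). Since $L_T'=-v_Tv_T'$, equation (1) becomes
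$$x=m(t)-\frac{v^2}{2},\qquad \frac{d}{dt}\,\frac{v^2}{2}=m'(t)+v\,a(T(t),v).\tag{2}$$

*End of feeding.* Let $x_s$ be the solution with $u(s)=0$, which describes a larva hatched at time $s$. Let $\tau(s)$ be the first time at which $x_s=m$, with $\tau(s)=\infty$ if this has not happened by $t^*$. We call a hatching time $s$ with $\tau(s)<t^*$

- *stranded* if no solution of (1) extends $x_s$ beyond $\tau(s)$;
- *merged* if $\tau(s')=\tau(s)$ for some $s'\ne s$;
- *datable* if it is neither stranded nor merged.

The model says nothing about a stranded larva after its peak. Two larvae with the same value of $\tau$ have the same length and phase at that instant. Their possible futures are therefore the same, and no later measurement of length or phase can separate them.

### 2.2 Two estimators of the hatching time

*Smoothing and registration.* We recall the procedure of Pigoli et al. (2017), with one kernel and one bandwidth for all smoothing across temperatures, as in their applications. At each experimental temperature $T_k$, $k=1,\dots,K$, local linear regression with bandwidth $h$ gives an intercept $\widetilde L_k$ and a slope $\widetilde D_k$, which estimate $L_{T_k}$ and $L'_{T_k}$. Let $\widetilde L_k$ attain its maximum $\widetilde M_k$ at $\widetilde p_k$. For a fixed $\alpha\in(0,1)$, let $\widetilde w_k$ be the quadratic sending $0,\ \widetilde p_k/t_{pup}(T_k),\ 1$ to $0,\ \alpha,\ 1$.

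With Nadaraya–Watson weights $W_k(T)$ of bandwidth $b$, set $\widehat w_T=\sum_kW_k(T)\widetilde w_k$ and $\widehat t_{pup}(T)=\sum_kW_k(T)t_{pup}(T_k)$. The map that aligns ages at $T$ with ages at $T_k$ is
$$\chi_{k,T}(u)=t_{pup}(T_k)\,\widetilde w_k^{-1}\circ\widehat w_T\{u/\widehat t_{pup}(T)\}.$$
Their estimators of $L_T$ and $L_T'$ can then be written as
$$\widehat L_T=\sum_kW_k(T)\,\widetilde L_k\circ\chi_{k,T},\qquad \widehat D_T=\sum_kW_k(T)\,(\widetilde D_k\circ\chi_{k,T})\,\chi'_{k,T}.\tag{3}$$
All the terms of $\widehat L_T$ peak at the same age $\widehat p(T)$. Its maximum is thus $\widehat M(T)=\sum_kW_k(T)\widetilde M_k$, and we put $\widehat m(t)=\widehat M(T(t))$.

*The original estimator.* For $x<\widehat m(t)$, let $\widehat f(t,x)$ be the value of $\widehat D_{T(t)}$ at the first age at which $\widehat L_{T(t)}\ge x$. Take a time grid of step $\Delta$ ending at $t^*$. The *run* from a candidate hatching time $s$ starts at $\widehat x_s(s)=\widehat L_{T(s)}(0)$. It moves from its current time $t$ to the next grid time $t'$ by
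$$\widehat x_s(t')=\widehat x_s(t)+(t'-t)\,\widehat f(t,\widehat x_s(t)).\tag{4}$$
The run *switches* to the post-feeding phase at the first grid time $t$ at which its largest length so far is at least $\widehat m(t)$. For post-feeding larvae with mean measured length $\overline Y$, the estimator $\widehat t_h$ minimises $\{\widehat x_s(t^*)-\overline Y\}^2$ over those $s$ whose run has switched by $t^*$. None of our results depends on how a run is continued after its switch.

*A modified estimator.* When $M$ does not depend on temperature, we propose to update the stage instead of the length. Let $\check M$ and $\check\ell_0$ estimate $M$ and $\ell_0$; the averages of the $\widetilde M_k$ and of the $\widetilde L_k(0)$ will do. Let $F_T(u)=\int_0^u\widehat D_T$ attain its maximum at $q_T$, and set
$$\check v_T(u)=\operatorname{sgn}(u-q_T)\sqrt{2\{F_T(q_T)-F_T(u)\}}.$$
Fix $\delta>0$. For $|v|\ge\delta$, put $\check a(T,v)=-\widehat D_T(\check u)/v$, where $\check u$ minimises $|\check v_T(u)-v|$. For $|v|<\delta$, put $\check a(T,v)=\check a(T,-\delta)$. We then work backwards from the collection time, as Reibe et al. (2010) do with discrete developmental stages:
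$$V_0=\sqrt{2(\check M-\overline Y)_+},\qquad V_{j+1}=V_j-\Delta\,\check a(T(t^*-j\Delta),V_j).\tag{5}$$
The estimate is $\check t_h=t^*-j\Delta$, for the first $j$ such that $V_j\le-\{2(\check M-\check\ell_0)\}^{1/2}$.

## 3 Demonstrations in closed form

Before stating the general results, we illustrate them with parabolic growth curves.

### 3.1 A daily temperature cycle

Let $L_T(u)=M(T)-\kappa\{u-p(T)\}^2/2$, with $\kappa$ fixed. The DEM is then $x'=\pm\sqrt{2\kappa(m-x)}$. If $m(t)=m_0-3\kappa t^2/32$ near $t=0$, both
$$x(t)=m_0-\kappa t^2/8\qquad\text{and}\qquad x(t)=m_0-3\kappa t^2/8$$
are solutions. They stop feeding together at $t=0$, and so does every solution between them.

For an idea of scale, take $\kappa=0.01$ mm/h², which corresponds to growing 15 mm in about 55 hours, and let $m(t)=m_0+A\cos(\pi t/12)$. By Theorem 1, no larva stops feeding during the half of each day in which $m$ rises. If $0<A\le0.036$ mm, all feeding larvae within 0.18 mm of the peak length at $t=-12$ stop feeding exactly at $t=0$ (Lemma 1 with $c=\sqrt\kappa$). If $A\ge0.037$ mm, every larva that reaches the peak is stranded, except for at most one hatching time for each daily minimum of $m$.

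### 3.2 The effect of the time grid

Keep the same curves, let $m'$ be constant, and apply (4) with no estimation error. The scaled deficit $z=2(m-x)/(\kappa\Delta^2)$ obeys
$$z_{j+1}=(\sqrt{z_j}-1)^2+\frac{2m'}{\kappa\Delta}-1.$$
A switch requires $z_{j+1}\le0$, which is impossible when $m'>\kappa\Delta/2$. A coarse grid can therefore step over a rising peak, but a fine grid cannot.

### 3.3 A cooling body

Consider the ADH model $L_T(u)=G\{(T-T_0)u\}$, where
$$G(w)=M-(M-\ell_0)(1-w/w_0)^2,\qquad 0\le w\le 3w_0/2.$$
Let the body cool according to $T(t)=T_0+Ae^{-\theta t}$, with $A,\theta>0$. The peak length is constant, and the true profile $G\{\int_s^t(T-T_0)\}$ passes through it smoothly.

However, smoothing lowers a sharp peak more than a flat one. Since $\kappa(T)$ is proportional to $(T-T_0)^2$, the *estimated* peak length rises as the body cools, and the mechanism of Section 3.2 applies.

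Use the quartic kernel, $\alpha=2/3$, $n$ observation ages at each of $K=n$ temperatures, and $h=b=n^{-1/12}$. This value of $h$ minimises the term $r_n$ in Theorem 4 of Pigoli et al. (2017), and their assumptions (H1)–(H8) hold when $\Delta\to0$ and the scene sample grows. Theorem 4 below shows that $\widehat t_h$ is nevertheless inconsistent for post-feeding larvae whenever
$$\lim\Delta/h^2<2\theta/7.$$

## 4 Exact and asymptotic properties

We proceed in four steps. The first two concern the model with known growth curves, and the last two concern the estimators. The assumptions are listed in Appendix A and the proofs are in Appendix B.

*Step 1: Finding the larvae that can be dated.*

An *incoming arc* at time $\beta$ is a solution of (2) with $v(\beta)=0$ and $v<0$ just before $\beta$. An *outgoing arc* has $v(\beta)=0$ and $v>0$ just after $\beta$. Arcs that agree near $\beta$ are counted as one.

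**Theorem 1.** *Assume (A1)–(A2). Let $\beta\in(t_a,t^*)$ and $\gamma=m''(\beta)/\kappa_\beta$. The numbers of arcs at $\beta$ are as follows.*

| Condition | Incoming | Outgoing |
|---|---|---|
| $m'(\beta)>0$ | none | one |
| $m'(\beta)<0$ | one | none |
| $m'(\beta)=0$, $\gamma>0$ | one | one |
| $m'(\beta)=0$, $-1/4<\gamma<0$ | a continuum | a continuum |
| $m'(\beta)=0$, $\gamma<-1/4$ | none | none |

*Moreover, if $\tau(s)=\beta$ and $m'(\beta)<0$, then $s$ is stranded.*

The last three rows are the folded saddle, node and focus. A larva can pass its peak only at a critical point of $m$. A smooth function that is constant on no interval can still have a set of critical points of positive measure, most of them degenerate, and the next result covers this case too.

**Theorem 2.** *Assume (A1)–(A2), and let $\mathcal S=\{s\in(t_a,t^*):\tau(s)<t^*\}$.*

*(a) If $m$ is constant on no interval, then every open interval in $\mathcal S$ contains an open interval of stranded hatching times or an open interval on which $\tau$ is constant. In particular, the datable hatching times are nowhere dense. If $m$ has only $N$ critical points, at most $N$ hatching times are datable.*

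*(b) If $M$ is constant, every $s\in\mathcal S$ is datable. Each larva has a unique continuation that leaves the peak at once, and its stage at $t^*$, where defined, is strictly decreasing in $s$.*

*Step 2: Perturbing the curves and the temperature.*

One might hope that a nearly constant peak length behaves nearly like a constant one. It does not.

**Theorem 3.** *Assume (A1).*

*(a) Assume also (A2)–(A3). Suppose that $T'(t)>0$ on $(\beta_0,\beta)$ and $T'(\beta)=0$, where $\beta<t^*$. Let $s_1<s_2$ satisfy $\tau(s_1),\tau(s_2)\in(\beta_0,\beta)$. Replace the growth curves by*
$$L_T^\varepsilon=\ell_0+(1+\varepsilon T)(L_T-\ell_0).$$
*For every sufficiently small $\varepsilon>0$, all larvae hatched in $[s_1,s_2]$ stop feeding exactly at $\beta$.*

*(b) Suppose that $M'(T_0)\neq0$ at an interior temperature $T_0$. For every $\varepsilon>0$ and every $t^*$, there is a piecewise constant profile within $\varepsilon$ of $T_0$ along which no larva stops feeding by $t^*$.*

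In (a), measurements made after $\beta$ have the same distribution under $s_1$ and $s_2$. For one of these hatching times, any estimator errs by at least $(s_2-s_1)/2$ with probability at least $1/2$, even if the curves and the temperatures are known exactly. This bound does not depend on $\varepsilon$.

In (b), the equation is solved between the jumps of the temperature, and length and phase are carried across each jump. Any deterministic model must do the same if it reproduces the incubator curves, remembers only length and phase, and keeps both unchanged at a jump. Every such model is therefore discontinuous in the temperature profile, unless $M$ is constant.

*Step 3: The original estimator.*

We now suppose that $M$ is constant, which is the favourable case. Let $\mu_2$ and $\mu_4$ be the second and fourth moments of the kernel, and define
$$\Lambda(t)=-\mu_2\frac{d}{dt}\log\kappa_t+\frac{3\mu_2^2-\mu_4}{3\mu_2}\,\frac{L'''_{T(t)}\{p(T(t))\}}{\kappa_t}.$$

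**Theorem 4.** *Assume (A1)–(A5) and $\Delta/h^2\to\lambda\in[0,\infty]$. Let the true hatching time $t_h$ belong to $\mathcal S$.*

*(a) Suppose that $d\kappa_t/dt<0$ on $[\tau(t_h),t^*]$, or that the temperature profile is constant. If $\lambda<\Lambda(t)$ for all $t\in[\tau(t_h),t^*]$, there is a fixed neighbourhood $I$ of $t_h$ such that, with probability tending to one, no run from $I$ switches. Hence*
$$P(\widehat t_h\in I)\to0.$$
*Moreover, $\sup_{s\in I}|\widehat x_s(t^*)-M|\to0$ in probability.*

*(b) If $\lambda>\max\{\Lambda(\tau(t_h)),0\}$, then every neighbourhood of $t_h$ contains, with probability tending to one, a hatching time whose run switches.*

For the quartic kernel, $\mu_2=1/7$ and $\mu_4=1/21$, so the second coefficient in $\Lambda$ is $2/63$. In Section 3.3 we have $\Lambda\equiv2\theta/7$, and the two parts cover every $\lambda$ except the critical value. Part (b) shows that the threshold for trapping is sharp. It does not assert consistency above the threshold, which would depend on how a run is continued after overshooting the peak.

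The second term of $\Lambda$ arises because the local linear slope is not the derivative of the local linear intercept. With the quartic kernel and $L_T'''(p(T))>0$, this term traps the runs on a fine grid even at constant temperature.

*Step 4: The modified estimator.*

The last result is deterministic, so it applies to any smoother.

**Theorem 5.** *Assume (A1)–(A3). Let $t_h\in\mathcal S$, and suppose that the true length $x^*$ at $t^*$ satisfies $\max_TL_T(t_{pup}(T))<x^*<M$. Let each $\widehat D_T$ be continuous, and let $\varepsilon$ bound the errors of $\widehat D_T$, $\widehat t_{pup}(T)$, $\check M$ and $\check\ell_0$, uniformly in age and in the temperatures of the profile. There are constants $c,C>0$, depending only on the true curves, the profile and $t_h$, such that*
$$|\check t_h-t_h|\le C\left\{\varepsilon\log(1/\delta)+\delta^2+\Delta+|\overline Y-x^*|\right\}$$
*whenever $\varepsilon/\delta$, $\delta$, $\Delta$ and $|\overline Y-x^*|$ are all less than $c$.*

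Suppose that the smoothing error is $O_P(\varepsilon_n)$ with $\varepsilon_n\to0$, and that $n_{obs}$ independent lengths of finite variance are measured at the scene. The choice $\delta=\sqrt{\varepsilon_n}$ gives
$$\check t_h-t_h=O_P\{\varepsilon_n\log(1/\varepsilon_n)+\Delta+n_{obs}^{-1/2}\}.$$
Apart from the logarithm, this is the form of the rate stated by Pigoli et al. (2017). Under (A4)–(A5) we may take $\varepsilon_n=h+b$, by Lemma 2(ii). Thus $\check t_h$ is consistent with the same smoothed curves and the same grid for which $\widehat t_h$ fails.

## 5 Conclusions

Whether the DEM can date post-feeding larvae is decided by the dependence of maximum length on temperature. If there is none, the hatching time is identified and can be estimated by (5). If the maximum length varies along the profile, however slightly, solutions typically end or merge at the peak. The original estimator does not impose a common maximum length and inherits this difficulty from its own bias. Its consistency theorem therefore does not extend to post-feeding larvae under the stated assumptions.

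These results do not affect larvae collected well before their peak. Nor do they show that the estimate in any particular case is wrong. We have not reanalysed the case data, and a coarse grid or a numerical tolerance may carry a run over the peak. They do suggest checking that a post-feeding estimate is stable when the grid is refined.

For a species whose maximum length depends on temperature, the model itself has to change. One option is to apply the DEM to the relative lengths $(L_T-\ell_0)/(M(T)-\ell_0)$, which have a common peak. Whether larvae follow that rule can be decided only by rearing them at varying temperatures.

## Appendix A: Assumptions

On the growth curves and the temperature:

**(A1)** The temperatures range over a compact interval $\mathcal T$, on which $t_{pup}$ is positive and $C^1$. The map $(T,u)\mapsto L_T(u)$ is $C^4$ on a neighbourhood of $\{T\in\mathcal T,\ 0\le u\le t_{pup}(T)\}$, and $L_T(0)=\ell_0$. There is $p(T)\in(0,t_{pup}(T))$ such that $L_T'>0$ on $[0,p(T))$, $L_T'<0$ on $(p(T),t_{pup}(T)]$, and $\kappa(T)>0$.

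**(A2)** The profile $T(\cdot)$ is $C^2$ on $[t_a,t^*]$, with values in the interior of $\mathcal T$.

**(A3)** $M(T)=M$ for all $T$.

On the experiment and the tuning parameters, as $n\to\infty$:

**(A4)** The temperatures $T_1,\dots,T_K$ form a regular grid on $\mathcal T$. At each $T_k$, a fixed number of larvae is measured at each of $n$ equally spaced ages covering $[0,t_{pup}(T_k)]$. The errors are independent centred Gaussian variables with a fixed variance. For every $T$, the quadratic $w_T$ sending $0,\ p(T)/t_{pup}(T),\ 1$ to $0,\ \alpha,\ 1$ has positive derivative on $[0,1]$.

**(A5)** The kernel $\mathcal K$ is a symmetric probability density, positive on $(-1,1)$ and zero elsewhere, with a Lipschitz derivative on $\mathbb R$. We have $h,b,\Delta\to0$ and
$$nh^9/\log n\to\infty,\qquad h^2/b\to0,\qquad Kb\to\infty,\qquad K\le n.$$

## Appendix B: Proofs

The letters $c$ and $C$ denote positive constants whose values may change.

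### B.1 Preliminaries

Taylor's formula gives $v_T(u)=(u-p)\sqrt{Q}$, where $p=p(T)$ and
$$Q=-2\int_0^1(1-z)L_T''\{p+z(u-p)\}\,dz.$$
The function $Q$ is positive and $C^2$ in $(T,u)$. The identity $v_Tv_T'=-L_T'$ shows that $v_T'>0$ for $u\ne p$, and $v_T'(p)=\sqrt{\kappa(T)}$. The properties of $a$ stated in Section 2.1 follow.

In the feeding phase, (1) is an equation $x'=f(t,x)$, with $f$ positive and $C^1$ on $\Omega=\{(t,x):\ell_0\le x<m(t)\}$. Solutions do not cross in $\Omega$, so $\tau$ is nondecreasing. In terms of $r=-v>0$, the equation reads
$$r'=m'(t)/r-a(T(t),-r).\tag{6}$$
If a feeding solution reaches the peak at $\beta$, the positive function $m-x$ tends to zero while its derivative tends to $m'(\beta)$. Therefore
$$m'(\beta)\le0.\tag{7}$$

**Lemma 1.** *Let $c>0$. Suppose that, for $t\in[t_0,\beta)$, we have $m'(t)<c^2(\beta-t)/4$, and that $a\ge c$ at the points of $\Omega$ on the line $r=c(\beta-t)/2$. Then a solution of (6) meets this line at most once during $[t_0,\beta)$, passing from above to below. If the solution is on or below the line at some $t_1\in[t_0,\beta)$, and $m'>0$ on $(t_1,\beta)$, then it reaches the peak exactly at $\beta$.*

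*Proof.* On the line, (6) gives $r'<c/2-c=-c/2$, and $-c/2$ is the slope of the line. This proves the first claim. A solution that stays below the line reaches $r=0$ by time $\beta$, and (7) prevents it from doing so earlier. ∎

### B.2 Proof of Theorem 1

Put $\sigma=|t-\beta|$ and $r=|v|$. Both kinds of arc are positive solutions of
$$\frac{dr}{d\sigma}=a-\frac{g(\sigma)}{r},\qquad r(0+)=0.$$
Here $g(\sigma)=m'(\beta-\sigma)$ for incoming arcs and $g(\sigma)=-m'(\beta+\sigma)$ for outgoing arcs. The coefficient $a$ is a $C^1$ function of $(\sigma,r)$, equal to $\sqrt{\kappa_\beta}$ at the origin. If $m'(\beta)=0$, then $g(\sigma)=-\gamma\kappa_\beta\sigma+o(\sigma)$ for both kinds. Four cases cover the table.

*Case $g(0)>0$.* The derivative of $r^2/2$ would tend to $-g(0)<0$, so there is no arc.

*Case $g\le0$ near $0$.* Let $r_\varepsilon$ be the solution with $r_\varepsilon(0)=\varepsilon$. We have $r_\varepsilon\ge\underline a\sigma$, and the derivative of $r_\varepsilon^2$ is bounded. For small $\varepsilon$ these solutions therefore exist on a common interval. As $\varepsilon\downarrow0$ they decrease to a function $r\ge\underline a\sigma$ satisfying $r^2/2=\int_0^\sigma(ra-g)$, which is an arc.

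For two arcs $r_1$ and $r_2$, the derivative of $(r_1-r_2)^2$ is at most $C(r_1-r_2)^2$, because $-g/r$ is nonincreasing in $r$. Gronwall's inequality gives uniqueness.

*Case $m'(\beta)=0$ and $-1/4<\gamma<0$.* Choose $c$ with $4|\gamma|\kappa_\beta<c^2<\kappa_\beta$. Near the origin we have $0<g<c^2\sigma/4$ and $a\ge c$. By Lemma 1, the solutions through the points of the line $r=c\sigma/2$ are distinct incoming arcs. The same argument, with time reversed, gives outgoing arcs.

*Case $m'(\beta)=0$ and $\gamma<-1/4$.* Since $g>0$ for small $\sigma>0$, an arc would have $w=r/\sigma\le\overline a$. On the other hand, for small $\sigma$,
$$\sigma\frac{dw}{d\sigma}=a-w-\frac{g}{\sigma w}\le a-2\sqrt{g/\sigma}\le-c.$$
This forces $w\to\infty$ as $\sigma\downarrow0$, a contradiction.

Finally, suppose that $\tau(s)=\beta$ and $m'(\beta)<0$. Any extension of $x_s$ has $x'(\beta)=0$, and hence $x>m$ just after $\beta$. This is incompatible with (1), so $s$ is stranded. ∎

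### B.3 Proof of Theorem 2

(a) We first show that the condition $m'(\tau(s))<0$ is open in $s$. Put $\beta=\tau(s)$ and let $m'\le-c$ on $[\beta-\delta,\beta+\delta]\subset(s,t^*)$. Choose $t_1\in(\beta-\delta,\beta)$ with $0<m(t_1)-x_s(t_1)<c\delta$. The same inequalities hold for $s'$ near $s$. Since $(m-x_{s'})'\le-c$, we get $\tau(s')\in(t_1,t_1+\delta)$, as required.

Suppose now that an open interval $I\subset\mathcal S$ contains neither kind of subinterval. Then $\tau$ is strictly increasing on $I$. By (7), Theorem 1 and the openness just proved,
$$m'(\tau(s))=0\qquad\text{for all }s\in I.\tag{8}$$

Being monotone, $\tau$ has a point of continuity $s_0\in I$. Then $\tau(s_0)$ is a non-isolated zero of $m'$, so $m''(\tau(s_0))=0$. Choose $s_1<s_0<s_2$ in $I$ such that $|m''|<\underline a^2/4$ on $[\tau(s_1),\tau(s_2)]$. The function $m$ is not constant on this interval, and $m'$ vanishes at its ends. The interval therefore contains a component $J$ of $\{m'\ne0\}$.

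Let $\beta$ be the right end of $J$ if $m'>0$ on $J$, and the midpoint of $J$ otherwise. In both cases $m'(\beta)\le0$, so
$$m'(t)<\underline a^2(\beta-t)/4\qquad\text{for }\tau(s_1)\le t<\beta.$$
Thus Lemma 1 applies with $c=\underline a$ and $t_0=\tau(s_1)$.

Consider a feeding solution that reaches the peak at $\beta$ and is on or above the line at some time in $(\tau(s_1),\beta)$. We claim that it belongs to a larva hatched in $I$. Follow it backwards in time. Until $\tau(s_1)$, its value of $r$ stays above the line, so it does not meet the peak. Before $\tau(s_1)$, its length stays below $x_{s_1}$, since solutions do not cross. It must therefore come down to $\ell_0$ at some time $s>s_1$. Since $\tau(s)=\beta\le\tau(s_2)$, strict monotonicity on $I$ gives $s\le s_2$, which proves the claim.

If $m'<0$ on $J$, Theorem 1 provides an incoming arc at $\beta$. By (6) it has $r\ge\underline a(\beta-t)$ near $\beta$, so it lies above the line. The claim then contradicts (8).

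If $m'>0$ on $J$, take the solutions through two points of the line close to $\beta$. By Lemma 1 they are distinct and both reach the peak at $\beta$. The claim then contradicts the strict monotonicity of $\tau$.

This proves the first assertion. For the last one, note that $\tau$ maps the datable hatching times injectively into the critical points of $m$.

(b) When $m'=0$, equation (2) reduces to $v'=a(T(t),v)$ for $v\neq0$. This is a regular equation with a positive right-hand side, and all larvae start from the same stage $-\sqrt{2(M-\ell_0)}$. Its solutions cross zero at most once and do not meet each other. All the assertions follow. ∎

### B.4 Proof of Theorem 3

(a) The perturbed stage is $\sqrt{1+\varepsilon T}\,v_T$, so the perturbed function $a$ is at least $c=\underline a/2$ for small $\varepsilon$. The perturbed peak length has derivative $\varepsilon(M-\ell_0)T'(t)$. On $(\beta_0,\beta)$ this is positive and at most $C\varepsilon(\beta-t)$, so Lemma 1 applies for small $\varepsilon$.

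For $i=1,2$, choose $t_i>\beta_0$ slightly before $\tau(s_i)$, so that the unperturbed larva hatched at $s_i$ has $0<r(t_i)<c(\beta-t_i)/2$. By continuous dependence within $\Omega$, the same holds for the perturbed larva when $\varepsilon$ is small. By Lemma 1, both perturbed larvae stop feeding at $\beta$. Monotonicity extends this to $[s_1,s_2]$.

(b) On $[t_a+jd,\,t_a+(j+1)d)$ let $T(t)=T_0\pm\theta jd$, with the sign of $M'(T_0)$. Fix $\theta>0$ so small that, up to $t^*$, the profile stays within $\varepsilon$ of $T_0$ and in a neighbourhood on which $|M'|\ge|M'(T_0)|/2$.

Each jump raises $m$ by at least $cd$, with $c$ independent of $d$. A feeding larva thus has $r\ge\sqrt{2cd}$ just after a jump, and for small $d$ the same is true at hatching. Before the next jump, $r$ falls by at most $\overline ad$. This is less than $\sqrt{2cd}$ for small $d$, so $r$ never reaches zero. ∎

### B.5 The estimated growth rate

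Under (A3), extend $f$ continuously by $f(t,x)=0$ for $x\ge M$ and $f(t,x)=f(t,\ell_0)$ for $x<\ell_0$. Put
$$\eta(T)=\frac{\mu_4-3\mu_2^2}{6\mu_2}\,L_T'''(p(T)).$$

**Lemma 2.** *Assume (A1)–(A5). On events of probability tending to one, the following hold uniformly in $t\in[t_a,t^*]$, with $T=T(t)$.*

*(i) $\widehat m(t)=M+O(h^2)$ and $\widehat m'(t)=-\tfrac12\mu_2h^2\,d\kappa_t/dt+o(h^2)$.*

*(ii) The errors of $\widehat L_T$, $\widehat D_T$, $\widehat p(T)$, $\widehat t_{pup}(T)$, $\widetilde M_k$ and $\widetilde L_k(0)$ are uniformly $O(h+b)$. Also, $\widehat f-f\to0$ uniformly on $\{x<\widehat m(t)\}$.*

*(iii) For each $\varepsilon>0$ there is $y_0>0$ such that, for large $n$ and $0<y\le y_0$,*
$$\left|\widehat f(t,\widehat m(t)-y)-\sqrt{2\kappa_ty}-\eta(T)h^2\right|\le\varepsilon(\sqrt y+h^2).$$

*(iv) For each $c>0$ and large $n$, $\widehat f$ is continuous on $\{x\le\widehat m(t)-ch^4\}$.*

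*Proof. Removing the noise.* We start with the usual local linear calculation (Fan and Gijbels, 1996), dropping the index $k$. Let $u_j$ be the design ages, $d$ their spacing, $\overline Y_j$ the mean lengths, and $z_j=(u_j-u)/h$. Then $(\widetilde L,h\widetilde D)^\top=S^{-1}R$, where
$$S_{il}=\frac dh\sum_jz_j^{i+l}\mathcal K(z_j),\qquad R_i=\frac dh\sum_jz_j^i\mathcal K(z_j)\overline Y_j,\qquad i,l\in\{0,1\}.$$

As $\mathcal K$ and $\mathcal K'$ are Lipschitz, the Riemann sums $S$, $ER$, $h\,\partial_uS$ and $h\,\partial_uER$ differ from the corresponding integrals by $O(1/(nh))$. The integral version of $S$ has a uniformly bounded inverse.

The processes $R-ER$ and $h\,\partial_u(R-ER)$ are Gaussian, with variances $O(1/(nh))$. With probability tending to one, their Lipschitz constants are $O(\sqrt{\log n}/h)$ for all $k$. A union bound over the at most $n^2$ design points then shows that they are uniformly $O(\sqrt{\log n/(nh)})$, which is $o(h^4)$ by (A5).

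Let $L^\circ$ and $D^\circ$ be the intercept and slope computed from the integrals, without noise. We have shown that, uniformly in $k$ and $u$,
$$\widetilde L=L^\circ+o(h^4),\qquad\partial_u\widetilde L=\partial_uL^\circ+o(h^3),\qquad\widetilde D=D^\circ+o(h^3).\tag{9}$$
The fit reproduces straight lines. Subtracting a tangent line from $L$ therefore gives $L^\circ=L+O(h^2)$, $\partial_uL^\circ=L'+O(h)$ and $D^\circ=L'+O(h)$ on the whole age range.

*Expansion at one temperature.* In a fixed neighbourhood of $p$, the integral version of $S$ is $\operatorname{diag}(1,\mu_2)$. There $L^\circ(u)=\int L(u+hz)\mathcal K(z)\,dz$, and
$$L^\circ=L+\tfrac12\mu_2h^2L''+O(h^4),\qquad\partial_uL^\circ=L'+\tfrac12\mu_2h^2L'''+O(h^3),$$
$$\partial_u^2L^\circ=L''+O(h^2),\qquad D^\circ=L'+\frac{\mu_4}{6\mu_2}h^2L'''+O(h^3).$$
Hence $L^\circ$ has a unique maximiser $p^\circ=p+O(h^2)$, and $\partial_uL^\circ/(p^\circ-u)\ge c$ for all $u\neq p^\circ$. By (9), $\widetilde p=p^\circ+o(h^3)$, the function $\widetilde L$ is strictly increasing on $[0,\widetilde p-h^3]$, and
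$$\widetilde M_k=M-\tfrac12\mu_2h^2\kappa(T_k)+O(h^4).\tag{10}$$
Expanding about $p^\circ$ also gives, as $n\to\infty$ and $\sigma\downarrow0$,
$$\widetilde M-\widetilde L(\widetilde p-\sigma)=\tfrac12\kappa\sigma^2+o(\sigma^2+h^4),\qquad\widetilde D(\widetilde p-\sigma)=\kappa\sigma+\eta h^2+o(\sigma+h^2).\tag{11}$$

*Averaging over temperatures.* Only the indices with $|T_k-T|<b$ contribute to (3). For these, the coefficients of $\widetilde w_k$ and $\widehat w_T$ are within $O(b+h^2)=O(b)$ of those of $w_T$. The times $t_{pup}(T_k)$ and $\widehat t_{pup}(T)$ are within $O(b)$ of $t_{pup}(T)$. Since $w_T'$ is bounded away from zero,
$$\chi'_{k,T}=1+O(b),\qquad\chi_{k,T}(0)=0,\qquad\chi_{k,T}(\widehat p(T))=\widetilde p_k.$$
This gives the error bounds in (ii).

The age $\widehat u$ used to define $\widehat f(t,x)$ satisfies $\widehat u\le p(T)+o(1)$ and $L_T(\widehat u)=\max(x,\ell_0)+o(1)$. By uniform continuity of $f$,
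$$\widehat f(t,x)=L_T'(\widehat u)+o(1)=f(t,L_T(\widehat u))+o(1)=f(t,x)+o(1).$$
This completes (ii). It also shows that $\sigma=\widehat p(T)-\widehat u$ is small when $y=\widehat m(t)-x$ is small and $n$ is large.

By the properties of $\chi_{k,T}$, the expansions (11) hold for $\widehat L_T$ and $\widehat D_T$ about $\widehat p(T)$, with coefficients $\kappa(T)$ and $\eta(T)$. The first gives $\sqrt{2\kappa(T)y}=\kappa(T)\sigma+o(\sigma+h^2)$. Substituting this in the second proves (iii).

The curve $\widehat L_T$ is strictly increasing on $[0,\widehat p(T)-2h^3]$, and at the right end of this interval it is within $o(h^4)$ of its maximum. As $\widehat L_T(u)$ and $\widehat D_T(u)$ are jointly continuous, (iv) follows.

For (i), we have $\sum_kW_k'=0$ and $\sum_k|W_k'|=O(1/b)$. Since $Kb\to\infty$, convergence of Riemann sums gives
$$\sum_kW_k'(T)(T_k-T)\to-\int z\mathcal K'(z)\,dz=1,$$
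uniformly on compact subsets of the interior of $\mathcal T$. By (10), $\widehat M(T)=M+O(h^2)$ and
$$\widehat M'(T)=-\tfrac12\mu_2h^2\{\kappa'(T)+o(1)\}+O(h^4/b).$$
The last term is $o(h^2)$ by (A5). ∎

### B.6 Proof of Theorem 4

We work on the events of Lemma 2. The extended equation $x'=f(t,x)$, $x(s)=\ell_0$, has the unique forward solution $x_s(\min\{t,\tau(s)\})$. Indeed, $f$ is nonnegative, locally Lipschitz below $M$, and zero from $M$ upwards.

By Lemma 2(ii) and the Arzelà–Ascoli theorem, any sequence of linearly interpolated runs with $n\to\infty$, stopped at their switches, has a subsequence converging to a solution of this equation. Consequently
$$\widehat x_s(t)-x_s(\min\{t,\tau(s)\})\to0,\tag{12}$$
uniformly over $s$ and over grid times up to the switch. Write $y(t)=\widehat m(t)-\widehat x_s(t)$. For $s\in\mathcal S$ and any fixed $\delta>0$, it follows that, for large $n$, the run does not switch before $\tau(s)-\delta$, and $y$ is bounded away from zero until then.

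By the definitions of $\Lambda$ and $\eta$,
$$-\tfrac12\mu_2\,d\kappa_t/dt-\eta(T(t))=\tfrac12\kappa_t\Lambda(t).$$
Given $\varepsilon>0$, parts (i) and (iii) of Lemma 2 therefore provide $y_0$ such that, for large $n$ and $0<y=y(t)\le y_0$,
$$y(t+\Delta)=y-\Delta\sqrt{2\kappa_ty}+\tfrac12\kappa_t\Lambda(t)h^2\Delta+\rho,\qquad|\rho|\le\varepsilon\Delta(\sqrt y+h^2).\tag{13}$$

(a) Choose $t_1\in(t_h,\tau(t_h))$ such that the hypotheses hold on $[t_1,t^*]$. Under (A3), $\tau$ is continuous on $\mathcal S$. We can thus choose a compact neighbourhood $I\subset(t_a,t_1)$ of $t_h$ with $\tau(I)\subset(t_1,t^*)$. By (12), up to the first grid time after $t_1$, the runs from $I$ do not switch and their lengths are at most $M-c$.

Consider a later step, with $y(t)>0$. If $y(t)>y_0$, then $y(t+\Delta)\ge y_0-O(\Delta)>0$. Otherwise we use
$$y-\Delta(\sqrt{2\kappa_t}+\varepsilon)\sqrt y\ge-\tfrac14\Delta^2(\sqrt{2\kappa_t}+\varepsilon)^2$$
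in (13). For small $\varepsilon$ and large $n$, this gives
$$y(t+\Delta)\ge\tfrac12\kappa_t\Delta h^2\{\Lambda(t)-\lambda-C\varepsilon\}>0.\tag{14}$$

The length thus stays below $\widehat m$. Moreover, $\widehat m$ is nondecreasing on $[t_1,t^*]$, either by Lemma 2(i) or because the profile is constant. The largest length so far therefore also stays below $\widehat m$, and no run from $I$ switches. The limit of $\widehat x_s(t^*)$ now follows from (12).

In Section 3.3 with $0<\lambda<2\theta/7$, we have $\eta=0$, and (14) gives $y\ge ch^4$. By Lemma 2, the estimated derivative then stays positive along these runs. The example is therefore unaffected if the post-feeding phase is recognised by a negative derivative instead.

(b) Here $h^2=O(\Delta)$. Choose $s_2<s_3$ in the given neighbourhood, and $\delta,c>0$, such that for large $n$
$$\Lambda(t)h^2\le(1-c)\Delta\qquad\text{on }J=[\tau(s_2)-\delta,\tau(s_3)]\subset(s_3,t^*).$$
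Put $y^*(t)=\kappa_t\Delta^2/2$. For small $\varepsilon$ and $t\in J$, equation (13) gives
$$y(t)=y^*(t)\ \Longrightarrow\ y(t+\Delta)<0,\tag{15}$$
$$y^*(t)\le y(t)\le y_0\ \Longrightarrow\ y(t+\Delta)\le y(t)-\tfrac13\Delta\sqrt{2\kappa_ty(t)}.\tag{16}$$

Suppose that no run from $[s_2,s_3]$ switches. Fix $t_2\in(\tau(s_2),\tau(s_3))$. Let $E$ be the set of $s\in[s_2,s_3]$ whose run has $y\le y^*$ at some grid time not later than $t_2$. By (12), any such time lies in $J$, and $s_3\notin E$.

The run from $s_2$ has $y=o(1)$ at the first grid time after $\tau(s_2)$. By (16), $\sqrt y$ then falls by at least a constant multiple of $\Delta$ per step until $y\le y^*$. This takes time $o(1)$, so $s_2\in E$.

Since $y^*\ge ch^4$, Lemma 2(iv) shows that a run depends continuously on $s$ up to and including its first grid time with $y\le y^*$. Hence the complement of $E$ is open in $[s_2,s_3]$. At that first time the inequality is strict, because equality would cause a switch by (15). Hence $E$ is open too. This contradicts the connectedness of $[s_2,s_3]$. ∎

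### B.7 Proof of Theorem 5

*Error in the stage.* Fix $T$ and drop it from the notation. Since $q$ maximises $F$,
$$0\le F(q)-F(p)\le L(q)-M+\varepsilon|q-p|\le-c(q-p)^2+\varepsilon|q-p|.$$
Thus $|q-p|\le C\varepsilon$, and
$$|\check v(u)^2-v(u)^2|\le2\varepsilon|u-q|+2\{M-L(q)\}\le C\varepsilon\{|v(u)|+\varepsilon\}.$$
If $|v(u)|$ exceeds a large enough multiple of $\varepsilon$, then $\check v(u)$ and $v(u)$ have the same sign, and we may divide by $|v(u)|$. Otherwise both are $O(\varepsilon)$. In either case $|\check v(u)-v(u)|\le C\varepsilon$.

*Error in the speed.* Let $V(t)$ be the true stage, so that $V'=a(T(t),V)$. By (A1) and the condition on $x^*$, the function $a$ is positive and $C^1$ for $v$ in a neighbourhood of $[V(t_h),V(t^*)]$. In particular, $V$ extends to a fixed interval before $t_h$.

Let $v$ lie between $V_0$ and the stopping level of (5), which is $V(t_h)+O(\varepsilon)$. Some age in $[0,\widehat t_{pup}(T)]$ has true stage within $C\varepsilon$ of $v$. The minimiser $\check u$ therefore satisfies $|v_T(\check u)-v|\le C\varepsilon$, and so $\widehat D_T(\check u)=-v\,a(T,v)+O(\varepsilon)$. It follows that
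$$|\check a(T,v)-a(T,v)|\le e(v):=\frac{C\varepsilon}{\max(|v|,\delta)}+C\delta\,\mathbf 1_{\{|v|<\delta\}}.$$

*Accumulated error.* If $\varepsilon/\delta$ and $\delta$ are small, $\check a$ is bounded above and away from zero. Each step of (5) then decreases $V_j$ by an amount between $c\Delta$ and $C\Delta$. Since $e$ is nonincreasing in $|v|$, the sum over all steps before stopping satisfies
$$\sum_j\Delta\,e(V_j)\le C\int_{-C}^{C}e(v)\,dv+2\Delta\max e\le C\{\varepsilon\log(1/\delta)+\delta^2+\Delta\}.$$

Also $|V_0-V(t^*)|\le C(\varepsilon+|\overline Y-x^*|)$, because $x^*<M$. The errors $d_j=|V_j-V(t^*-j\Delta)|$ obey
$$d_{j+1}\le(1+C\Delta)d_j+\Delta\,e(V_j)+C\Delta^2.$$
Let $B$ be the expression in braces in the theorem. The discrete Gronwall inequality gives $d_j\le CB$ up to the stopping index, for as long as $V$ is defined.

Finally, $V'$ is bounded away from zero. The recursion therefore cannot stop at a time later than $t_h+CB$, and it must have stopped on reaching $t_h-CB$. ∎
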